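# Decodable Approximations of Observable POMDPs Need Superpolynomial Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation learning for partially observable Markov decision processes (POMDPs) often assumes that a short window determines the belief, and that a small latent variable carries the dependence of the future on the past. The first assumption is commonly justified by the fact that every observable POMDP is close to a decodable one. We show that this approximation can destroy the second assumption. There are $1/3$-observable POMDPs with $S$ states and at most $S$ actions and observations for which every decodable approximation with a logarithmic window and a suitable inverse-polynomial accuracy needs latent dimension $S^{\Omega(\log S)}$. This is tight up to the constant in the exponent. With a large action set the lower bound becomes $\exp(\tilde\Omega(\sqrt S))$. Both bounds allow the decoder to return an arbitrary belief, and allow signed linear representations.

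## 1 Introduction

An agent that observes only part of the state may need its whole history to act well. Reinforcement learning in POMDPs is therefore hard in general, and its theory relies on additional structure. Under *decodability*, the last $L$ steps identify the latent state (Efroni et al., 2022). Under *observability*, different beliefs produce noticeably different observations (Even-Dar et al., 2007; Golowich et al., 2022a).

Zhang et al. (2024) relax decodability by asking the window to determine only the belief. They then build an algorithm on a multi-step latent variable representation, whose dimension enters their sample complexity polynomially when it is finite. In their Appendix B, they extend the method to observable POMDPs by replacing the environment with a decodable surrogate of accuracy $\varepsilon$ and logarithmic window length.

That argument controls the window of the surrogate but not its latent dimension. The original model has a small latent space and is approximately decodable. The usual surrogate is exactly decodable, but its state is the whole window. This leads us to ask:

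> *Can an observable POMDP be made **exactly decodable** while its latent dimension stays **small**?*

We give a **negative** answer.

- We construct POMDPs with $A$ actions and $O(A\log^2(1/\varepsilon))$ states whose decodable surrogates need dimension $A^{\Omega(\log(1/\varepsilon))}$ (Theorem 1). For $A\ge\log(1/\varepsilon)$, storing the whole window is therefore optimal up to a polynomial.
- With unrestricted action sets, we prove a lower bound of $\exp(\tilde\Omega(\sqrt S))$ at inverse-polynomial accuracy (Theorem 2).
- We record an upper bound that matches the first result and is $\exp(\tilde O(S))$ for any action set (Proposition 3).

## 2 Preliminaries

Consider a POMDP $\mathcal P$ with $S$ states, $A$ actions, $O$ observations, emission kernel $\mathbb O$ and horizon $H$. Rewards play no role here. Write $\tau_h=(o_0,a_0,\dots,o_h)$ for the history and $b(\tau_h)$ for the posterior law of the state $s_h$. The window is $x_h=(o_{h-L+1},a_{h-L+1},\dots,o_h)$, truncated at step $0$. Logarithms are in base two.

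**Definition 1 ($L$-decodability; Zhang et al., 2024).** A POMDP is $L$-decodable if $b(\tau_h)$ is a function of $(h,x_h)$ on histories of positive probability.

We let the decoder depend on $h$, which only strengthens our lower bounds.

**Definition 2 ($\gamma$-observability).** A POMDP is $\gamma$-observable if $\|\mathbb Ob-\mathbb Ob'\|_1\ge\gamma\|b-b'\|_1$ for all beliefs $b,b'$.

**Definition 3 (Surrogate).** An $L$-decodable $\varepsilon$-surrogate of $\mathcal P$ is an $L$-decodable POMDP $\mathcal M$, with the same actions and observations, such that for every policy $\pi$ and every $h<H$,
$$
\mathbb E^{\mathcal P}_\pi\big\|\mathbb P^{\mathcal P}_h(\cdot\mid\tau_h,a_h)-\mathbb P^{\mathcal M}_h(\cdot\mid x_h,a_h)\big\|_1\le\varepsilon .
$$
The two kernels are laws of $o_{h+1}$. The laws of $o_0$ must also be within $\varepsilon$. The state space of $\mathcal M$ is arbitrary, and its kernels may depend on $h$.

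This is the criterion in Appendix B of Zhang et al. (2024). Replacing one kernel at a time shows that the two trajectory laws are within $(H+1)\varepsilon$ in $\ell_1$.

**Definition 4 (Rank).** For each $h$, arrange the probabilities $\mathbb P^{\mathcal M}(o_{0:H}\mid a_{0:H-1})$ in a matrix with rows $(\tau_h,a_h)$ and columns $(o_{h+1},a_{h+1},\dots,o_H)$. The rank of $\mathcal M$ is the largest rank of these matrices.

The rank is at most the number of latent states, and at most the rank of the latent transition. Suppose next that, at every step, the following $L$ observations depend on the past through a $D$-dimensional feature, such as the law $p(\cdot\mid x_h,a_h)$ of a $D$-valued latent variable. Then an $L$-decodable model has rank at most $D$, because its later kernels do not involve the past. A lower bound on rank thus covers all these notions of latent dimension.

We use one published result, and only for upper bounds.

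**Filter stability (Golowich et al., 2022a).** There is an absolute constant $C_0$ with the following property. Let $\varepsilon\le1/2$ and $t\ge C_0\gamma^{-4}\log(S/\varepsilon)$. In a $\gamma$-observable POMDP under any policy, the Bayes filter started from the uniform belief at step $h-t$ is, at step $h$, within expected $\ell_1$ distance $\varepsilon/2$ of $b(\tau_h)$.

## 3 Difficulties in Bounding the Rank

Three natural approaches to a lower bound fail.

**i) Counting beliefs.** This works when the decoder must return a state, but not under Definition 1. Consider a model that secretly chooses one step in each block of $L$ steps, remembers the action taken there, and resets after the block. It has $O(LA)$ states per step and $A^{\Omega(L)}$ beliefs.

**ii) Examining a single step.** Fix $h$, and take $t$ as above. Predict $o_{h+1},\dots,o_{h+t+1}$ with one filter started at step $h-t$. Predict every other observation with a filter of age $t$, using the exact filter during the first $t$ steps. The resulting surrogate is $(2t+1)$-decodable, and its matrix at step $h$ has rank at most $S$. So no particular step is an obstruction.

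**iii) Testing approximate independence.** By filter stability, $\mathcal P$ is itself decodable up to error $\varepsilon^{100}$ once the window is enlarged by a constant factor. A proof must therefore use the decodability of $\mathcal M$ at a precision far finer than its distance from $\mathcal P$.

## 4 A Hard Observable POMDP

### 4.1 Construction

Fix $C\ge1$. We will rule out all windows $L\le C\log(S/\varepsilon)$. For a large integer $u$, set
$$
K=\lceil24C\rceil,\qquad n=2^u,\qquad \lambda=n^{-K},\qquad \varepsilon=n^{-12K}.
$$
Implicit constants, and the meaning of "large", depend only on $C$.

**Inputs.** For a power of two $q\ge4$, let $g$ be the Kronecker product of a Hadamard matrix of order $q/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. This is a $q\times q$ sign matrix with zero row and column sums and operator norm $\sqrt{2q}$. For $X,Y\in\{1,\dots,q\}^N$, define
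$$
z(X,Y)=\tfrac1N\,\#\{i:g(X_i,Y_i)=1\}\ \in\ \Gamma:=\{0,\tfrac1N,\dots,1\}.
$$
An action consists of $N/u$ symbols from $\{1,\dots,q\}$, so $2u$ actions spell out $X$ and then $Y$. We use two settings. The integer $m$ is a degree bound needed in the analysis.

| Setting | $q$ | $N$ | $m$ |
|---|---|---|---|
| I | $q_0\le q\le\varepsilon^{-1/2}$, with $q_0$ a large constant | $u$ | $\lfloor u/2\rfloor$ |
| II | $4$ | $u\lfloor n/u\rfloor$ | $\lfloor\sqrt N/2\rfloor$ |

**Transitions.** Every state records the current step. There are three modes, called *main*, *side* and *dead*, together with transient states. The initial mode is main.

One designated first action, of *type 0*, leads to main or dead with equal probability. Every other first action is of *type 1* and leads to side. There follow $K$ rounds of $\ell=(K+2)u$ steps each, so $H=1+K\ell$.

The first $2u$ transitions of a round read a pair $(X,Y)$ and land in transient states. They select a destination as follows.

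- From main, with probability $1/2$ the destination is side. Otherwise the model draws a uniform index $i$ and remembers $X_i$ until it reads $Y_i$. The destination is then main if $g(X_i,Y_i)=1$, and dead if not.
- From side, the destination is main or dead with equal probability.

The remaining $Ku$ transitions of the round land in the destination mode. The dead mode is absorbing. In the last round, the destination side is replaced by dead.

Transient states store an index, an index and a symbol, or a destination. Hence $S=(H+1)(N(q+1)+6)$ states suffice.

**Emissions.** Each step has its own *quiet* symbol. Main always emits it, and dead always emits its own name. Every other state emits the quiet symbol or its own name with equal probability. Thus $O\le S$.

This POMDP is $1/3$-observable. For $v\in\mathbb R^S$, let $U$ and $V$ be the $\ell_1$ masses of $\mathbb Ov$ on names and on quiet symbols. The non-main coordinates of $v$ have mass at most $2U$, and the main coordinates have mass at most $U+V$. So $\|v\|_1\le3\|\mathbb Ov\|_1$.

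### 4.2 Key Observations

**The quiet trajectory.** Define the continuant polynomials by
$$
\Delta_{i:j}=z_j\Delta_{i:j-1}+\lambda\Delta_{i:j-2},\qquad \Delta_{i:i-1}=1,\quad\Delta_{i:i-2}=0.
$$
Put $P_0=\Delta_{1:K}$ and $P_1=\Delta_{2:K}$. Let $z_j$ be the value of $z(X,Y)$ in round $j$.

- *The probability that every observation is quiet is a multiple of a continuant.*

Let $p$ and $s$ be the probabilities of starting a round in main and in side with all observations quiet so far. Round $j$ maps $(p,s)$ to $\frac1{2n^2}(z_jp+s,\lambda p)$, with the second coordinate dropped in the last round. The initial vector is $(\frac12,0)$ for type 0 and $(0,\frac12)$ for type 1. After a first action of type $e$, the probability of the quiet trajectory is therefore $\frac12(2n^2)^{-K}P_e(z)$.

Now let $\mathcal M$ be a surrogate. Fix one first action of each type, and fix all later actions that are not inputs. Let $Q_e$ be the probability of the quiet trajectory in $\mathcal M$, multiplied by $2(2n^2)^K$. It is a function of the $K$ input pairs. Definition 3 applies to every fixed action sequence, so for large $u$,
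$$
|Q_e-P_e|\le2(2n^2)^K(H+1)\varepsilon\le\eta:=n^{-9K}\qquad\text{on every input.}\tag{1}
$$
Also $0\le P_e\le(1+\lambda)^K$, so $|P_e|,|Q_e|\le2$.

**Exact forgetting.** For large $u$ we have $S\le1/\varepsilon$. Hence $L\le C\log(S/\varepsilon)$ implies $L\le K^2u\le(K-1)\ell$.

- *No kernel of the surrogate sees both the first action and the last input pair.*

The product of kernels defining $Q_e$ thus splits into a factor free of the last pair and a factor free of $e$. If a prime denotes any change of the last pair, then
$$
Q_1Q_0'=Q_1'Q_0.\tag{2}
$$

**A connected set of poles.** In the true model,
$$
\frac{P_1}{P_0}=\cfrac1{z_1+\cfrac{\lambda}{z_2+\cfrac{\lambda}{\ddots+\lambda/z_K}}}.
$$
Near the origin, its poles in $z_j$ and in $z_{j+1}$ lie on a single complex curve, roughly $z_jz_{j+1}=-\lambda$.

- *Removing the pole in the last variable forces the pole in the first variable to disappear.*

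Equation (2) removes the last pole, while (1) preserves the first. We show that low rank makes an average of $Q_1/Q_0$ close enough to a rational function for this to be a contradiction.

## 5 Theoretical Analysis

The lower bounds are proved in Appendix A and the upper bound in Appendix B.

**Theorem 1 (Small action sets).** For every $C\ge1$ there are constants $c>0$ and $q_0$, and a sequence of accuracies $\varepsilon\to0$, with the following property. For each such $\varepsilon$ and each power of two $A\in[q_0,\varepsilon^{-1/2}]$, there is a $1/3$-observable POMDP with $A$ actions, $O(A\log^2(1/\varepsilon))$ states and observations, and horizon $O(\log(1/\varepsilon))$. Each of its $L$-decodable $\varepsilon$-surrogates with $L\le C\log(S/\varepsilon)$ has rank at least
$$
A^{c\log(1/\varepsilon)}.
$$

Taking $A=\varepsilon^{-1/2}$ gives the bound $S^{\Omega(\log S)}$ in the abstract. With constant $A$, a model with $O(\log^2(1/\varepsilon))$ states already needs surrogates of rank $\varepsilon^{-\Omega(1)}$.

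**Theorem 2 (Large action sets).** For every $C\ge1$ there is $c>0$ such that, for infinitely many $S$, there are a $1/3$-observable POMDP with $S$ states and an accuracy $\varepsilon\ge S^{-1/c}$ for which every $L$-decodable $\varepsilon$-surrogate with $L\le C\log(S/\varepsilon)$ has rank at least
$$
2^{c\sqrt{S/\log S}}.
$$

**Proposition 3 (Upper bound).** For $\varepsilon\le1/2$, every $\gamma$-observable POMDP has an $L$-decodable $\varepsilon$-surrogate with $L=O(\gamma^{-4}\log(S/\varepsilon))$ and at most $\min\{(OA)^L,2^{O(SL)}\}$ states per step. Its decoder returns a single state.

For $A\ge\log(1/\varepsilon)$ and large $C$, the least rank of a surrogate for the models in Theorem 1 is therefore $A^{\Theta(\log(1/\varepsilon))}$. On these models, allowing belief-valued decoders and signed features changes only the constant in the exponent.

**Remark (Consequence for representation learning).** A guarantee for exactly decodable models cannot be transferred to observable models by substituting a surrogate and keeping the original latent dimension. This does not contradict analyses that handle the approximation error directly.

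## 6 Related Work

Golowich et al. (2022a,b) approximate observable POMDPs by models on windows. The closest results to ours are those of Uehara et al. (2022) and Guo et al. (2023), on which Zhang et al. (2024) rely. They give window models in which the law of the *next* observation has the original rank. Our theorems show that this property cannot be extended to the multi-step future, whichever window model is chosen. We know of no earlier lower bound on the rank of belief-decodable approximations.

Sharan et al. (2018) study the window length needed to predict a hidden Markov model. Recent work considers learning finite-window policies (Jordan and Kamgarpour, 2026) and the memory needed by controllers (Kutay et al., 2026). Controller memory differs from our quantity, since a small latent model can have very many beliefs.

The step from low rank to low degree (Lemma 4) is an adaptation of the methods of Razborov (2003) and Sherstov (2011), with the symmetrization of Minsky and Papert (1969). Lemma 7 is a quantitative instance of Hartogs' continuity principle, proved by Hadamard's three-circles argument.

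## 7 Conclusion

Exact decodability can cost superpolynomial latent dimension even when approximate decodability is free. Several questions remain.

- For large action sets, the logarithm of the worst-case rank lies between $\tilde\Omega(\sqrt S)$ and $\tilde O(S)$.
- Our constant $c$ decays rapidly with $C$, and we prove nothing for superlogarithmic windows or infinite-dimensional representations.
- Our inputs are actions, so the bounds do not exceed $A^{O(L)}$. We do not know whether rich observations can force a larger rank.

## Appendix A: Proof of the Lower Bounds

### A.1 Technical Conditions

Set $k=9K^{K-1}$ and $r=n^{-2}$, and define
$$
\mathbb D=\{z\in\mathbb C^K:|z_j|\le1/n\ \ \forall j\},\qquad \mathbb T=\{z\in\mathbb C^K:|z_j|=r\ \ \forall j\}.
$$
The degree of a polynomial means its largest degree in a single variable. For a function $G$ of the inputs and $z\in\Gamma^K$, let $\bar G(z)$ be its uniform average over the inputs with value $z$. Contour integrals include the factor $1/(2\pi\sqrt{-1})$.

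The continuant $\Delta_{i:j}$ is a sum over matchings of the path $i,\dots,j$. Each edge has weight $\lambda$, and each unmatched vertex has its variable as weight. The recursion therefore holds from either end, and
$$
\Delta_{1:K}=\Delta_{1:j}\Delta_{j+1:K}+\lambda\Delta_{1:j-1}\Delta_{j+2:K}.\tag{3}
$$
Suppose $|z_i|,\dots,|z_j|\ge r$. Since $\lambda\le r^2/4$, induction gives
$$
|\Delta_{i:j}/\Delta_{i:j-1}|\ge r/2,\qquad|\Delta_{i:j}/\Delta_{i+1:j}|\ge r/2.\tag{4}
$$
In particular, $|P_0|\ge(r/2)^K\ge n^{-3K}$ whenever all coordinates have modulus at least $r$.

### A.2 From Low Rank to a Rational Function

**Lemma 4 (Low rank gives low degree).** Let $|G|\le2$. Suppose that $G$ has rank at most $R$ as a matrix in any one input pair $(X,Y)$, for all values of the other pairs. Then some polynomial $W$ of degree at most $m$ satisfies
$$
\max_{\Gamma^K}|\bar G-W|\le2K(N+1)^{K/2}\sqrt R\,(2/q)^{m/2}.
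$$

*Proof.* Fix all pairs but one. For $J\subseteq\{1,\dots,N\}$, let $M_J(X,Y)=\prod_{i\in J}g(X_i,Y_i)$. This is a tensor product of copies of $g$ and of the all-ones matrix, so its norm is $q^N(2/q)^{|J|/2}$. Since $g$ has zero row and column sums, distinct $M_J$ have orthogonal row spaces and orthogonal column spaces.

Every sum $\sum_{|J|>m}\pm M_J$ consequently has norm at most $q^N(2/q)^{m/2}$. The trace norm of $G$ is at most $2q^N\sqrt R$. For uniform $(X,Y)$, it follows that
$$
\sum_{|J|>m}\big|\mathbb E[GM_J]\big|\le\delta:=2\sqrt R\,(2/q)^{m/2}.
$$

The sign vector $(g(X_i,Y_i))_i$ is uniform. The numbers $\mathbb E[GM_J]$ are the Fourier coefficients of the conditional mean of $G$ given this vector. Truncate this expansion at degree $m$, and average over sign vectors of equal weight. The result is a univariate polynomial of degree at most $m$, with error at most $\delta$. After averaging over the other pairs, we see that $\bar G$ is within $\delta$ of such a polynomial on every axis-parallel line of $\Gamma^K$.

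Let $\Pi_j$ be the orthogonal projection of $\ell_2(\Gamma^K)$ onto functions of degree at most $m$ in $z_j$. These projections commute, and $\|\bar G-\Pi_j\bar G\|_2\le(N+1)^{K/2}\delta$. Take $W=\Pi_1\cdots\Pi_K\bar G$ and telescope. ∎

**Lemma 5 (Interpolation).** If $W$ has degree at most $2m$, then $\max_{\mathbb D}|W|\le n^{2K}\max_{\Gamma^K}|W|$.

*Proof.* It suffices to obtain the factor $n^2$ in one variable. Rescale by $N$. The grid becomes $\{0,\dots,N\}$, and the evaluation point has modulus at most $N/n\le1$.

In Setting I, interpolate at all grid points. The $j$th Lagrange basis polynomial has modulus at most $(N+1)\binom Nj$. These bounds sum to $(u+1)2^u\le n^2$.

In Setting II, put $d=2m$ and interpolate at $0^2,1^2,\dots,d^2\le N$. Each Lagrange numerator is at most $\prod_{i=0}^d(i^2+1)\le4(d!)^2$. The $j$th denominator is at least $(d+j)!(d-j)!/2\ge(d!)^2/2$ in modulus. The sum is at most $8(d+1)\le n^2$. ∎

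Write $z^\circ=(z_1,\dots,z_{K-1},1)$.

**Lemma 6 (Rational approximation).** Suppose the surrogate has rank $D$ with
$$
(D+Nq+1)^k\le(q/2)^{m/2}.\tag{5}
$$
Then there is a polynomial $W$ such that $F=W/P_0^k$ satisfies:

1. $|F|\le n^{8K}$ at every point of $\mathbb D$ where $|P_0|\ge n^{-5K}$;
2. $|F-P_1/P_0|\le1/2$ on $\mathbb T$;
3. $|F(z)-F(z^\circ)|\le n^{-2Kk}$ on $\mathbb T$.

*Proof.* Put $E=P_0-Q_0$. In any one input pair, $Q_e$ has rank at most $D$, because $X$ is entered before $Y$. The matrix $P_0$ is affine in $z(X,Y)$, so it has rank at most $Nq+1$. For $0\le i<k$, the entrywise product $Q_1E^i$ therefore has rank at most $(D+Nq+1)^k$. By (1), it is bounded by $2\eta^i$.

By Lemma 4 and (5), there are polynomials $W_i$ of degree at most $m$ with
$$
\big|W_i-\overline{Q_1E^i}\big|\le2K(N+1)^{K/2}(q/2)^{-m/4}\le\eta^k\qquad\text{on }\Gamma^K.
$$
For large $u$, the last inequality holds in Setting I with $q_0=2^{120Kk+1}$. It holds in Setting II because $m=\Omega(\sqrt n)$. Define
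$$
W=\sum_{i<k}W_iP_0^{k-1-i},\qquad\text{so that}\qquad F=\sum_{i<k}\frac{W_i}{P_0^{i+1}}.
$$

By Lemma 5, on $\mathbb D$ we have $|W_i|\le3n^{2K}\eta^i$ and $|W_0-P_1|\le2n^{2K}\eta$. Where $|P_0|\ge n^{-5K}$, summing the geometric series gives $|F|\le6n^{7K}$. This proves part 1.

On $\mathbb T$ we have $|P_0|\ge n^{-3K}$. Hence $|F-P_1/P_0|\le8n^{8K}\eta=8n^{-K}$, which proves part 2.

For part 3, let $\Sigma=\sum_{i<k}E^iP_0^{k-1-i}$ and $T=Q_1\Sigma$. Then $T=O(1)$ and $Q_0\Sigma=P_0^k-E^k$. Multiplying (2) by $\Sigma\Sigma'$ gives
$$
T(P_0')^k-T'P_0^k=T(E')^k-T'E^k=O(\eta^k).
$$
Average over inputs with value $z$, and over primed last pairs with value $1$. Since $W=\bar T+O(\eta^k)$ on the grid, the polynomial
$$
\Psi(z)=W(z)P_0(z^\circ)^k-W(z^\circ)P_0(z)^k
$$
is $O(\eta^k)$ on $\Gamma^K$. Its degree is at most $m+2k\le2m$. Lemma 5 and (4) now give, on $\mathbb T$,
$$
|F(z)-F(z^\circ)|=\frac{|\Psi(z)|}{|P_0(z)P_0(z^\circ)|^k}=O\big(n^{2K}\eta^kn^{6Kk}\big)=O\big(n^{2K-3Kk}\big).
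$$
This is at most $n^{-2Kk}$ for large $u$. ∎

### A.3 Propagation Along the Poles

We measure the pole of $F$ in the variable $z_j$ by
$$
\sigma_j=\sup\Big|\oint_{|z_j|=r}F(z)\varphi(z_j)\,dz_j\Big|.
$$
The supremum is over values of the other coordinates of modulus $r$, and over polynomials $\varphi$ bounded by $1$ on the disc $|z_j|\le r$.

**Lemma 7 (Propagation).** For $F$ as in Lemma 6 and $1\le j<K$, we have $\sigma_j\le n^{8K}\sigma_{j+1}^{1/K}$.

*Proof.* Fix all coordinates except $z_j$ and $z_{j+1}$ at points of modulus $r$. Define
$$
\alpha=\lambda\frac{\Delta_{1:j-2}}{\Delta_{1:j-1}},\quad
\beta=\lambda\frac{\Delta_{j+3:K}}{\Delta_{j+2:K}},\quad
v=z_j+\alpha,\quad w=z_{j+1}+\beta,\quad\zeta=vw+\lambda.
$$
By (3), $P_0=\Delta_{1:j-1}\Delta_{j+2:K}\,\zeta$. By (4), $|\alpha|,|\beta|\le2\lambda/r\le r/4$ and $|P_0|\ge(r/2)^K|\zeta|$.

Substituting $w=(\zeta-\lambda)/v$ gives
$$
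F=F_+(v,\zeta)+\sum_{i=1}^kc_i(v)\zeta^{-i},\qquad c_i(v)=\oint F\,\zeta^{i-1}\,d\zeta .
$$
Here $F_+$ is a polynomial in $v,1/v,\zeta$, and each $c_i$ is a polynomial in $v,1/v$.

*A bound on a wide annulus.* Let $v_0=4\lambda n$. Suppose $v_0\le|v|\le2r$ and $|\zeta|=\lambda^2/16$. Then $|w|\le1/(2n)$, so $z\in\mathbb D$. Also $|P_0|\ge(r/2)^K\lambda^2/16\ge n^{-5K}$. Part 1 of Lemma 6 gives
$$
|c_i(v)|\le B_i:=n^{8K}(\lambda/4)^{2i}.
$$

*A bound on the outer circle.* Suppose $|v-\alpha|=r$. Then $\zeta$ is an affine function of $z_{j+1}$ whose zero lies inside $|z_{j+1}|<r$. Hence
$$
c_i(v)=\oint_{|z_{j+1}|=r}F\,v\zeta^{i-1}\,dz_{j+1}.
$$
Since $|v\zeta^{i-1}|\le1$ on this disc, $|c_i(v)|\le\sigma_{j+1}$.

*Interpolation between the circles.* If $\sigma_{j+1}=0$, then $c_i$ vanishes identically and (6) below is immediate. Otherwise put
$$
\mu=\min\{1,\sigma_{j+1}/B_i\},\qquad \omega(v)=\frac{\log(|v|/v_0)}{\log(2r/v_0)}.
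$$
Consider the region between the circles $|v|=v_0$ and $|v-\alpha|=r$. There $\omega$ is harmonic, takes values in $[0,1]$, and vanishes on the inner circle. The function $\log|c_i/B_i|-\omega\log\mu$ is subharmonic and is nonpositive on both circles. By the maximum principle, $|c_i|\le B_i\mu^{\omega}$ throughout the region.

The region contains the annulus $\lambda/(4r)\le|v|\le3\lambda/r$. On this annulus,
$$
\omega\ge\frac{\log(n/16)}{\log(n^{K-3}/2)}\ge\frac1K,
$$
and therefore
$$
|c_i(v)|\le B_i^{1-1/K}\sigma_{j+1}^{1/K}\le n^{8K}(\lambda/4)^i\sigma_{j+1}^{1/K}.\tag{6}
$$

*The pole in $z_j$.* Now fix $|z_{j+1}|=r$, so that $r/2\le|w|\le2r$. The set $|\zeta|\le\lambda/2$ is a disc inside $|z_j|<r$, and it contains the only possible pole of $F$. On this disc, $v=(\zeta-\lambda)/w$ lies in the annulus where (6) holds.

Shrink the contour defining $\sigma_j$ to the boundary of this disc. Since $v\ne0$ on the disc, $F_+$ is holomorphic there and contributes zero. By (6), the remaining terms have total modulus at most $n^{8K}\sigma_{j+1}^{1/K}\sum_{i\ge1}2^{-i}$ on the contour. The contour has radius at most $1$ and $|\varphi|\le1$ on it, which proves the lemma. ∎

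### A.4 Proof of Theorems 1 and 2

Suppose (5) holds, and take $F$ from Lemma 6. Since $F(z^\circ)$ does not depend on $z_K$, part 3 gives $\sigma_K\le n^{-2Kk}$. Applying Lemma 7 $K-1$ times yields
$$
\sigma_1\le n^{16K}\sigma_K^{1/K^{K-1}}\le n^{16K-18K}=n^{-2K}.
$$

On the other hand,
$$
\frac{P_1}{P_0}=\frac1{z_1+\lambda\Delta_{3:K}/\Delta_{2:K}}.
$$
By (4), its integral over $|z_1|=r$ equals $1$. Part 2 of Lemma 6 then gives $\sigma_1\ge1/2$, a contradiction. Hence
$$
D>(q/2)^{m/(2k)}-Nq-1.
$$

In Setting I, we have $A=q$, $S=O(qu^2)$ and $m=\Theta(u)=\Theta(\log(1/\varepsilon))$. The right side is at least $q^{m/(8k)}$ for large $u$, uniformly in $q$. This proves Theorem 1.

In Setting II, we have $S=\Theta(n\log n)$, $m=\Theta(\sqrt n)$ and $\varepsilon\ge S^{-12K}$. The right side is $2^{\Omega(\sqrt n)}$. This proves Theorem 2. ∎

## Appendix B: Proof of the Upper Bound

Take $t=\lceil C_0\gamma^{-4}\log(S/\varepsilon)\rceil$. Start a filter from the true initial distribution at step $0$. Start another from the uniform belief at each positive multiple of $t$. Discard each filter after $2t$ steps, and predict with the older of the at most two live filters. By filter stability, the expected prediction error is at most $\varepsilon/2$.

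Now round each filter to a $\xi$-net of the simplex in $\ell_1$, at initialization, after each transition and after each Bayes update. The net can be chosen with at most $(3/\xi)^S$ points.

Let $B(b,o)$ be the Bayes update, defined arbitrarily when $o$ has probability zero. The triangle inequality gives
$$
(\mathbb Ob)(o)\,\|B(b,o)-B(b',o)\|_1\le2\sum_s\mathbb O(o\mid s)\,|b(s)-b'(s)|.
$$
Summing over $o$ shows that an update at most doubles the expected error. Under the law generated from a filter's own initial belief, the accumulated rounding error is therefore $O(4^t\xi)$ in expectation. Conditionally on the earlier history, the true law has density at most $S$ with respect to that law. Taking $\xi$ to be a small constant multiple of $\varepsilon/(S4^t)$ makes the total prediction error at most $\varepsilon$.

The state of the surrogate records the rounded live filters both before and after the current observation. Given this state and an action, the next pre-observation filters are determined, and the older one gives the law of the next observation. The transition draws the post-observation filters from their induced law. The emission then draws the observation conditionally on those filters.

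This realizes the rounded predictor as a POMDP with at most $(3/\xi)^{4S}=2^{O(St)}$ states per step. Its state is a function of $(h,x_h)$ for $L=2t+1$. It is therefore $L$-decodable, and at most $(OA)^L$ of its states are reachable at each step. ∎
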